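# Lossy Hub-and-Spokes Power Grids: Golden-Ratio Growth of the Maximum Number of Stable Synchronized Modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hub-and-spokes grid with lossless lines, such as the model proposed for the lunar surface, has at most one stable synchronized mode. We determine how far this guarantee extends to resistive lines, for the swing equations with fixed voltage magnitudes. Fix $n$ spokes, any positive inertias, and any loss angles in $(0,\pi/2)$, however small. Maximized over dampings, couplings and injections, the number of locally stable modes equals $\varphi^n$ up to a factor $O(n^3)$, where $\varphi$ is the golden ratio. The maximum number sharing one frequency has exact order $\varphi^n/\sqrt n$. The extremal grids are heavily loaded and strongly heterogeneous. On the other hand, a stable mode is the only one if no spoke's import loading exceeds $\cos2\gamma$, where $\gamma$ is its loss angle. For $0<\gamma<\pi/4$, any larger allowance admits exponentially many stable modes. Finally, deciding whether a stable mode exists is NP-hard, for binary input, at every fixed positive rational ratio of resistance to reactance.

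## I. Introduction

Generators in an alternating current network deliver steady power only when they share a frequency. A grid meant to run without supervision should also have just one stable way of sharing it, so that its operating point does not depend on its history. For lossless networks this is largely a matter of topology. Cycles can support exponentially many stable states [1], whereas a tree has an exact synchronization condition [2] and at most one stable state [3]. Walth, Sajadi, Carbone and Hodge [4] studied the hub-and-spokes grid planned for the Moon. They gave one inequality per spoke that characterizes the existence of a unique locally stable mode, and proposed these inequalities as a passive design rule for any number of spokes.

Power loss is the reason for running the lunar grid at kilohertz frequencies, but the equations analyzed in [4] are lossless. Less is known once resistance is included. Losses can create new desynchronized attractors [5]. A lossy tree has at most one synchronized state in the region where all coupling functions are increasing [6]. Outside that region, Balestra, Kaiser, Manik and Witthaut [7] numerically found two stable states on a four-node star with a slack bus and a resistance-to-reactance ratio of $0.8$. We know of no larger published count for a star. Lehmann, Grastien and Van Hentenryck [8] showed that AC feasibility is NP-hard on stars. Their problem is static, and involves reactive demand, generator dispatch and angle limits.

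We ask how many stable modes a lossy hub-and-spokes grid can have. Each spoke can carry its power at two angles, giving $2^n$ candidate patterns. Our central result is that stability imposes an alternation rule on these patterns. At a given frequency, at most a Fibonacci number of patterns obey the rule, and explicit grids attain the same exponential rate. The rule also gives the sharp loading margin that restores uniqueness. Without that margin, no efficiently checkable existence criterion can replace the one in [4], unless P = NP.

## II. Results

### A. Network Topology and Line Losses

Generator $0$ is the hub, and generators $1,\dots,n$ are the spokes. The line to spoke $i$ has resistance $R_i$, reactance $X_i$, and *loss angle* $\gamma_i=\arctan(R_i/X_i)\in[0,\pi/2)$.

With voltage magnitudes fixed, the power entering this line at either end is a constant plus $K_i\sin(\Delta-\gamma_i)$, where $\Delta$ is the phase lead of that end [7]. We absorb the constants into the injections.

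### B. Dynamic Model

The swing equations are

$$
\begin{aligned}
m_0\ddot\delta_0+D_0\dot\delta_0&=A_0-\sum_{i=1}^nK_i\sin(\delta_0-\delta_i-\gamma_i),\\
m_i\ddot\delta_i+D_i\dot\delta_i&=A_i-K_i\sin(\delta_i-\delta_0-\gamma_i),\qquad i=1,\dots,n.
\end{aligned}\tag{1}
$$

The inertias $m_i$, dampings $D_i$ and couplings $K_i$ are positive, and the injections $A_i$ are real. Setting every $\gamma_i=0$ gives the model of [4]. Unless indicated otherwise, sums and products run over the spokes.

Put $\psi_i=\delta_0-\delta_i+\gamma_i$ modulo $2\pi$. A *synchronized mode* is a fixed point in the variables $(\psi,\dot\delta)$, so that all $\dot\delta_i$ equal a common frequency deviation $\Omega$. A mode is *stable* if it is locally asymptotically stable. Write

$$
c_i=\cos2\gamma_i,\quad s_i=\sin2\gamma_i,\quad p_i=D_i\Omega-A_i,\quad \mu_i=\frac{p_i}{K_i},\quad r_i=\sqrt{K_i^2-p_i^2}.
$$

We call $\mu_i$ the *import loading* of spoke $i$. The lossless criterion of [4] is $|\mu_i|<1$ for all $i$.

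In a mode, $\sin\psi_i=\mu_i$. Call spoke $i$ *inverted* if $\cos\psi_i<0$. Let $S$ be the set of inverted spokes, and put $\sigma_i=-1$ on $S$ and $\sigma_i=1$ elsewhere. The hub equation becomes

$$
G_S(\Omega):=D_0\Omega-A_0+\sum_i(c_ip_i-\sigma_is_ir_i)=0.\tag{2}
$$

Thus modes correspond to pairs $(\Omega,S)$ solving (2), with all $|\mu_i|\le1$ and with $r_i>0$ on $S$. Sign patterns of this kind are also used in [7]. Inverting a lossy spoke increases the losses:

$$
G_S=G_\emptyset+2\sum_{i\in S}s_ir_i.\tag{3}
$$

### C. Stability of Synchronized Modes

If the hub rotated rigidly, an inverted spoke would depart from its angle at the rate $\lambda_i(\Omega)\ge0$ defined by

$$
m_i\lambda_i^2+D_i\lambda_i=r_i.
$$

With losses, the motion of the hub can stabilize it. Mark spoke $i$ with $+$ if $\mu_i>\cos2\gamma_i$, and with $-$ otherwise. Supplementary Note 1 proves the following necessary condition.

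**Alternation rule.** *In a stable mode, the inverted spokes have distinct rates $\lambda_i$. In order of decreasing rate, their marks read $+,-,+,-,\dots$*

A lossless spoke is never marked $+$, which explains why no inverted spoke occurs in the stable mode of [4].

Let $F_1=F_2=1,\ F_3=2,\dots$ be the Fibonacci numbers, and let $\varphi=(1+\sqrt5)/2$. Our main result shows that the rule determines the exponential rate of multistability.

**Theorem 1.** *Fix $n\ge1$, any inertias $m_0,\dots,m_n>0$, and any loss angles $\gamma_1,\dots,\gamma_n\in(0,\pi/2)$. Take maxima over all dampings, couplings and injections.*

*(a) The maximum number $N$ of stable modes satisfies*

$$
F_{n+1}\le N\le10(n+2)^3F_{n+2}.
$$

*(b) The maximum number $N^{=}$ of stable modes with one common frequency satisfies*

$$
C^{-1}\frac{\varphi^n}{\sqrt n}\le N^{=}\le C\frac{\varphi^n}{\sqrt n},
$$

*where $C$ is an absolute constant. Both lower bounds hold with exponentially stable modes.*

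For example, a grid of ten generators can have 55 stable modes at any positive level of loss. The modes in (b) agree in frequency and in the real power output of every generator, so these measurements cannot distinguish them. In (b) the hub can also have arbitrarily more damping and inertia than all the spokes combined.

For the upper bounds, we count alternating patterns and then control how the count changes with $\Omega$. For the lower bounds, we give the spokes separated time scales and let them alternately import and export close to their limits. Every alternating pattern is then stable at the design frequency, provided it balances the hub's power. The proofs are in Supplementary Notes 2 through 4.

### D. The Loss of Uniqueness

The next result locates the loading at which multistability becomes possible.

**Theorem 2.**

*(a) Let $\gamma_i\in[0,\pi/2)$. A stable mode with $\mu_i\le\cos2\gamma_i$ for all $i$ is the only stable mode of the grid. Moreover, any mode with no inverted spoke and*

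$$
|D_i\Omega-A_i|<K_i\cos2\gamma_i\qquad\text{for }i=1,\dots,n\tag{4}
$$

*is exponentially stable, and hence is the only stable mode.*

*(b) Let $0<\gamma<\pi/4$, $\eta>0$ and $k\ge1$. Some grid with $3k$ spokes, all of loss angle $\gamma$, has $2^k$ exponentially stable modes that each satisfy $|\mu_i|<\cos2\gamma+\eta$ for all $i$. Its spoke parameters $m_i,D_i,K_i$ lie between positive constants depending only on $\gamma$ and $\eta$.*

Part (a) excludes competing stable modes at all angles and frequencies, including those outside the region treated in [6]. Part (b) uses a lightly damped hub and tuned injections, but no separation of scales among the spokes. Supplementary Note 5 proves both parts.

### E. Deciding Whether a Stable Mode Exists

The lossless criterion can be checked in $O(n)$ arithmetic operations. With losses, a grid may be able to synchronize only by inverting a particular set of spokes.

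**Theorem 3.** *Fix $\gamma\in(0,\pi/2)$ with $\tan\gamma$ rational. Consider grids whose loss angles all equal $\gamma$ and whose other parameters are rationals written in binary. It is NP-hard to distinguish those with an exponentially stable mode from those with no synchronized mode at all.*

As in [8], the reduction is from Subset Sum. Here the injections are fixed, no side constraints are imposed, and the solution must be dynamically stable. The proof is in Supplementary Note 6.

## III. Perspectives

Inequality (4) is a passive design rule for lossy lines, to be checked at the intended operating point. It involves neither the inertias nor the number of spokes. Compared with the lossless rule, it reserves a fraction

$$
1-\cos2\gamma_i=\frac{2R_i^2}{R_i^2+X_i^2}
$$

of each coupling, about 2% when $R_i/X_i=0.1$. At fixed resistance and inductance, this fraction decays like the inverse square of the operating frequency. In this respect kilohertz operation is an advantage.

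A sufficiently heavy hub also leaves at most one stable mode (Supplementary Note 5). The required inertia depends on the other parameters. By Theorem 1, no ratio of hub inertia to spoke inertia suffices by itself.

Our examples are worst cases. Those of Theorem 1 use exponentially spread couplings, and we make no claim about their basins of attraction or their likelihood in an actual lunar design. The polynomial gap in Theorem 1(a) remains open, as does the question of strong NP-hardness in Theorem 3.

## References

[1] R. Taylor, "There are no non-zero stable fixed points for dense networks in the homogeneous Kuramoto model," arXiv:1109.4451.

[2] F. Dörfler, M. Chertkov, and F. Bullo, "Synchronization in complex oscillator networks and smart grids," *Proc. Natl. Acad. Sci. USA*, vol. 110, 2013.

[3] D. Manik, M. Timme, and D. Witthaut, "Cycle flows and multistability in oscillatory networks," *Chaos*, vol. 27, 2017.

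[4] M. Walth, A. Sajadi, M. Carbone, and B. M. Hodge, "Lunar power grid: Network structure and spontaneous synchronization," arXiv:2404.06374.

[5] F. Hellmann et al., "Network-induced multistability: Lossy coupling and exotic solitary states," arXiv:1811.11518.

[6] R. Delabays, S. Jafarpour, and F. Bullo, "Multistability and anomalies in oscillator models of lossy power grids," *Nat. Commun.*, vol. 13, 2022.

[7] C. Balestra, F. Kaiser, D. Manik, and D. Witthaut, "Multistability in lossy power grids and oscillator networks," *Chaos*, vol. 29, 2019.

[8] K. Lehmann, A. Grastien, and P. Van Hentenryck, "AC-feasibility on tree networks is NP-hard," *IEEE Trans. Power Syst.*, vol. 31, 2016.

[9] D. C. Youla, J. J. Bongiorno, and C. N. Lu, "Single-loop feedback-stabilization of linear multivariable dynamical plants," *Automatica*, vol. 10, 1974.

[10] A. E. Motter, S. A. Myers, M. Anghel, and T. Nishikawa, "Spontaneous synchrony in power-grid networks," *Nat. Phys.*, vol. 9, 2013.

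[11] P. Erdős, "On a lemma of Littlewood and Offord," *Bull. Amer. Math. Soc.*, vol. 51, 1945.

[12] M. Voorhoeve and A. J. van der Poorten, "Wronskian determinants and the zeros of certain functions," *Indag. Math.*, vol. 37, 1975.

[13] P. Koiran, N. Portier, and S. Tavenas, "A Wronskian approach to the real τ-conjecture," *J. Symbolic Comput.*, vol. 68, 2015.

---

# Supplementary Information

## Supplementary Note 1: Linear Stability and the Alternation Rule

At a mode, put

$$
a_i=K_i\cos\psi_i=\sigma_ir_i,\qquad b_i=K_i\cos(\psi_i-2\gamma_i)=c_ia_i+s_ip_i.\tag{5}
$$

If $\mu_i=\cos\theta$ with $0\le\theta\le\pi$, then

$$
b_i=K_i\sin(2\gamma_i+\sigma_i\theta).\tag{6}
$$

In particular, an inverted spoke has $b_i>0$ exactly when it is marked $+$.

The linearization of (1) is

$$
m_0\ddot x_0+D_0\dot x_0=-\sum_ib_i(x_0-x_i),\qquad m_i\ddot x_i+D_i\dot x_i=a_i(x_0-x_i).
$$

Let $q_i(z)=m_iz^2+D_iz+a_i$. Eliminating the spokes gives the characteristic determinant $z\chi(z)$, where

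$$
\chi(z)=Y(z)\prod_iq_i(z),\qquad Y(z)=m_0z+D_0+\sum_i\frac{b_i(m_iz+D_i)}{q_i(z)}.\tag{7}
$$

The factor $z$ corresponds to rotating all phases together. The eigenvalues of the mode are therefore the roots of $\chi$, a polynomial of degree $2n+1$ with positive leading coefficient.

*Proof of the alternation rule.* A stable mode has no positive eigenvalue, so $\chi>0$ on $(0,\infty)$. For $i\in S$, the rate $\lambda_i$ is the positive root of $q_i$. Hence

$$
0<\chi(\lambda_i)=b_i(m_i\lambda_i+D_i)\prod_{j\ne i}q_j(\lambda_i).
$$

The factor $q_j(\lambda_i)$ is positive for $j\notin S$, and has the sign of $\lambda_i-\lambda_j$ for $j\in S$. So the rates on $S$ are distinct, and $b_i$ is positive exactly when an even number of inverted spokes have a larger rate. ∎

This sign argument is akin to the parity interlacing condition for stabilization by a stable controller [9].

All our constructions use the following sufficient condition. Define

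$$
y(w)=D_0+\sum_i\frac{b_i}{w+a_i/D_i},\qquad P(w)=y(w)\prod_i\left(w+\frac{a_i}{D_i}\right).\tag{8}
$$

The polynomial $P$ has degree $n$.

**Lemma 1.** *Suppose all roots of $P$ are real and negative. Then the mode is exponentially stable in each of these cases:*

*(i) $m_i=\tau D_i$ for $i=0,\dots,n$, with any $\tau>0$;*

*(ii) the inertias are arbitrary, and all $A_i,D_i,K_i$ are multiplied by a sufficiently large common factor.*

*Proof.* (i) This is the usual reduction for a uniform ratio of inertia to damping [10]. We have

$$
\chi(z)=(\tau z+1)P(\tau z^2+z)\prod_iD_i.
$$

For $w<0$, both roots of $\tau z^2+z-w$ have negative real part.

(ii) Multiplying by $1/\varepsilon$ leaves the modes unchanged and is equivalent to replacing each $m_i$ by $\varepsilon m_i$. Let $\chi_\varepsilon$ be the polynomial (7) after this replacement. As $\varepsilon\to0$, coefficientwise,

$$
\chi_\varepsilon(z)\to P(z)\prod_iD_i,\qquad
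\varepsilon^n\chi_\varepsilon(\zeta/\varepsilon)\to\zeta^n\prod_{i=0}^n(m_i\zeta+D_i).
$$

Thus $n$ roots approach the roots of $P$. The other $n+1$ are asymptotic to the numbers $-D_i/(\varepsilon m_i)$. ∎

## Supplementary Note 2: Counting Alternating Sets

Given a word of length $n$ in the letters $+$ and $-$, call a set of positions *alternating* if its letters read $+,-,+,\dots$ from left to right. The empty set is alternating. An *antichain* is a family of sets none of which contains another.

**Lemma 2.**

*(a) Every word has at most $F_{n+2}$ alternating sets, with equality for the word $+-+-\cdots$.*

*(b) For every word, an antichain of alternating sets has $O(\varphi^n/\sqrt n)$ members, with an absolute implied constant.*

*(c) For the word $+-+-\cdots$, there is a $k$ such that the number of alternating sets of size $k$ has order $\varphi^n/\sqrt n$.*

*Proof.* (a) Let $e$ and $o$ count the alternating sets of even and odd size within the first $j$ positions. Initially $(e,o)=(1,0)$. A letter $+$ changes this pair to $(e,e+o)$, and a letter $-$ changes it to $(e+o,o)$. By induction, $\max(e,o)\le F_{j+1}$ and $e+o\le F_{j+2}$. Both are equalities for the word $+-+-\cdots$.

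(b) We adapt Erdős's use of Sperner's theorem [11]. That theorem says that an antichain of subsets of a $d$-element set has at most $\binom d{\lfloor d/2\rfloor}$ members, which is at most $2^d/\sqrt d$ for $d\ge1$.

Group the positions into pairs $\{2j-1,2j\}$. Call a pair *free* for an alternating set $S$ if:

- its two letters differ;
- its first letter has sign $(-1)^{|S\cap\{1,\dots,2j-2\}|}$;
- $S$ contains both of its positions or neither.

Adding or removing a free pair preserves alternation and does not change which pairs are free. The alternating sets therefore split into Boolean cubes, each with dimension equal to its number of free pairs.

Each cube has exactly one member in which all free pairs are empty. We count these members by parity, as in (a). A pair of different letters acts on $(e,o)$ by $\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$. A pair of equal letters acts by $\left(\begin{smallmatrix}1&0\\2&1\end{smallmatrix}\right)$ or its transpose. These matrices have Euclidean operator norm at most $1+\sqrt2$, and a final unpaired letter at most doubles the count. So there are at most $3(1+\sqrt2)^{n/2}$ cubes.

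The cubes of dimension below $n/20$ therefore contain at most

$$
3\cdot2^{n/20}(1+\sqrt2)^{n/2}\le3\cdot1.61^n
$$

sets. By Sperner's theorem and (a), the other cubes contain at most $F_{n+2}\sqrt{20/n}$ members of the antichain. Since $1.61<\varphi$, the claim follows.

(c) The alternating sets of size $k$ are the sequences $i_1<\dots<i_k$ with $i_j\equiv j\pmod2$. Counting them is Terquem's classical problem. The substitution $i_j\mapsto(i_j+j)/2$ shows that there are $\binom{\lfloor(n+k)/2\rfloor}{k}$.

Choose $0\le k\le n$ with $k\equiv n\pmod2$ and $k=n/\sqrt5+O(1)$. Put $M=(n+k)/2$, so that $k=M/\varphi+O(1)$. Since $\varphi^{-1}+\varphi^{-2}=1$, the quantity

$$
\binom Mk\varphi^{-n}=\binom Mk(\varphi^{-1})^k(\varphi^{-2})^{M-k}
$$

is a binomial probability at bounded distance from the mean. By Stirling's formula it has order $n^{-1/2}$. ∎

## Supplementary Note 3: Upper Bounds in Theorem 1

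**One frequency.** Fix $\Omega$ with all $|\mu_i|\le1$. List the spokes by decreasing $\lambda_i(\Omega)$, breaking ties by index. Their marks form a word that does not depend on $S$.

By the alternation rule and Lemma 2(a), at most $F_{n+2}$ stable modes have frequency $\Omega$. Since all $s_i>0$, equation (3) shows that their inverted sets form an antichain. Lemma 2(b) gives the upper bound in Theorem 1(b).

**Changes in the word.** Let $I$ be the open interval on which all $|\mu_i|<1$. If $I$ is empty, at most one frequency is possible and we are done. Otherwise every mode has its frequency in the closure of $I$.

The graph of $\lambda_i$ lies on the plane quartic

$$
(m_i\lambda^2+D_i\lambda)^2+(D_i\Omega-A_i)^2-K_i^2=0.
$$

This quartic is irreducible over $\mathbb C$. Indeed, a factorization would make $K_i^2-(m_i\lambda^2+D_i\lambda)^2$ a square in $\mathbb C[\lambda]$, but that polynomial has a simple positive root.

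By Bézout's theorem, two such quartics coincide or meet in at most 16 points. If they coincide, the corresponding rates are identical on $I$.

Cut $I$ wherever two nonidentical rates agree, and wherever some $\mu_i=c_i$. The number $\nu$ of cuts satisfies

$$
\nu+2\le16\binom n2+n+2\le8n^2.
$$

On each of the resulting $\nu+1$ open intervals, the ordering and the marks are constant. On each one, at most $F_{n+2}$ sets $S$ can occur in stable modes.

**Zeros of the hub equation.** If $G_S$ vanishes identically on $I$, its modes form a curve of fixed points, and none is asymptotically stable. For the remaining $S$ we use the Wronskian method of [12], [13].

Choose a basis $f_1=1,\ f_2=\Omega,\ f_3,\dots,f_d$ of the span of $1,\Omega,r_1,\dots,r_n$ from among these functions. Then $d\le n+2$, and every $G_S$ lies in this span. Let $W_0=1$, and let $W_j$ be the Wronskian of $f_1,\dots,f_j$. These functions are analytic and linearly independent on $I$, so no $W_j$ vanishes identically.

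By induction, the $l$-th derivative of $r_i$ is $r_i^{1-2l}$ times a polynomial of degree at most $l$. In the determinant $W_j$, multiply each column belonging to some $r_i$ by the positive function $r_i^{2j-3}$. All entries become polynomials of degree at most $2(j-1)$.

Write $Z_J(f)$ for the number of distinct zeros of $f$ in an open interval $J\subseteq I$. We obtain

$$
\sum_{j=1}^dZ_I(W_j)\le\sum_{j=1}^d2j(j-1)\le\tfrac23(n+2)^3.\tag{9}
$$

Now let $h_0=G_S\not\equiv0$, and let $h_j$ be the Wronskian of $f_1,\dots,f_j,G_S$. Jacobi's determinant identity gives

$$
\left(\frac{h_{j-1}}{W_j}\right)'=\frac{W_{j-1}h_j}{W_j^2}.
$$

Let $j^*\le d$ be the least index with $h_{j^*}\equiv0$. By analyticity, $h_{j^*-1}$ is a nonzero constant multiple of $W_{j^*}$. For $1\le j<j^*$, Rolle's theorem on the components of $J\setminus\{W_j=0\}$ gives

$$
Z_J(h_{j-1})\le Z_J(h_j)+Z_J(W_{j-1})+2Z_J(W_j)+1.
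$$

Summing these inequalities yields

$$
Z_J(G_S)\le n+1+3\sum_{j=1}^dZ_J(W_j).\tag{10}
$$

The right side does not depend on $S$. Apply (10) on the $\nu+1$ open intervals, and apply the one-frequency bound at the $\nu$ cuts and the two endpoints. By (9), the number of stable modes is at most

$$
F_{n+2}\left[(\nu+2)+(\nu+1)(n+1)+2(n+2)^3\right]\le10(n+2)^3F_{n+2}.
$$

This proves the upper bound in Theorem 1(a). ∎

## Supplementary Note 4: Lower Bounds in Theorem 1

**A family of grids.** Put $t_i=(-1)^{i-1}$ and $\kappa_i=100^{-i}$. Choose a real number $B$ and positive spoke dampings with $\sum_iD_i\le1/4$. Set $D_0=1$, $\ell_i=s_i\kappa_iD_i$, and

$$
\begin{gathered}
A_i=-t_i\kappa_i\left(\frac2{s_i}-\frac{s_iD_i^2}8\right),\qquad
K_i=\kappa_i\left(\frac2{s_i}+\frac{s_iD_i^2}8\right),\\
A_0=2B-\sum_i(c_iA_i+\ell_i).
\end{gathered}\tag{11}
$$

At $\Omega=0$ we have $r_i=\kappa_iD_i$, and therefore

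$$
G_S(0)=2\Big(\sum_{i\in S}\ell_i-B\Big).\tag{12}
$$

For any $S$, the expressions (5) at $\Omega=0$ satisfy

$$
\frac{a_i}{D_i}=\sigma_i\kappa_i,\qquad
\left|\frac{b_i}{\kappa_i}-2t_i\right|\le|c_i|D_i+\frac{s_i^2D_i^2}8\le D_i.\tag{13}
$$

The last step uses $|c_i|\le1-s_i^2/2$.

**Lemma 3.** *Let $S$ be alternating for the word $t_1\cdots t_n$, and form $y$ and $P$ from these values of $a_i$ and $b_i$. For $0\le j\le n$, put $w_j=-10^{-2j-1}$ and $\rho_j=\sigma_1\cdots\sigma_j$, with $\rho_0=1$. Then $\rho_jy(w_j)>1/5$, and $P$ has $n$ negative real roots.*

*Proof.* We first claim that

$$
1+2\sum_{i\le j}t_i\sigma_i=2\rho_j+t_j.\tag{14}
$$

This holds for $j=0$, where $t_0=-1$. If $\sigma_j=1$, both sides change by $2t_j$ at step $j$. If $\sigma_j=-1$, alternation forces $t_j=\rho_{j-1}$, and both sides change by $-2t_j$. This proves (14).

Write

$$
y(w_j)=1+\sum_i\frac{b_i}{\kappa_i}\,g_i,\qquad g_i=\frac{\kappa_i}{w_j+\sigma_i\kappa_i}.
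$$

Let $\bar g_i=\sigma_i$ for $i\le j$, and $\bar g_i=0$ for $i>j$. Then

$$
|g_i|\le\tfrac{10}9,\qquad |g_i-\bar g_i|\le\tfrac{10}9\,10^{-|2(j-i)+1|}.
$$

Summing two geometric series gives $\sum_i|g_i-\bar g_i|\le\frac{10}9\cdot\frac{20}{99}<\frac14$. By (13) and (14),

$$
|y(w_j)-(2\rho_j+t_j)|\le2\cdot\tfrac14+\tfrac{10}9\cdot\tfrac14<\tfrac45.
$$

Since $\rho_j(2\rho_j+t_j)\ge1$, the first assertion follows.

The product $\prod_i(w_j+\sigma_i\kappa_i)$ has sign $\rho_j(-1)^{n-j}$. Hence $P(w_j)$ has sign $(-1)^{n-j}$, and $P$ has a root in each interval $(w_{j-1},w_j)$. ∎

**Lower bound in Theorem 1(b).** Choose the spoke dampings so that all $\ell_i$ equal one small number $\ell$. Take $k$ from Lemma 2(c), and put $B=k\ell$.

By (12), every alternating set of size $k$ gives a mode at $\Omega=0$. By Lemmas 3 and 1(ii), one common rescaling makes all these modes exponentially stable for the prescribed inertias. The ratio $D_0/\sum_iD_i$ can be made arbitrarily large by decreasing $\ell$. ∎

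**Lower bound in Theorem 1(a).** We let a heavily damped last spoke absorb the differences in losses, as the slack bus does in [7].

Build (11) with $n-1$ spokes and $B=0$, taking the dampings small enough that $2\sum_{i<n}\ell_i<100^{-n}$. Fix an alternating set $S\subseteq\{1,\dots,n-1\}$. Write $\tilde G_S$ for the function (2) of this smaller grid, and $\tilde y$ for its function in Lemma 3.

Add a spoke with $A_n=0$, $K_n=100^{-n}$ and $D_n=1/\varepsilon$. The equations for a mode become

$$
\Omega=\varepsilon K_n\sin\psi_n,\qquad
\tilde G_S(\varepsilon K_n\sin\psi_n)+K_n\sin(\psi_n-2\gamma_n)=0.
$$

By (12), $|\tilde G_S(0)|<K_n$. At $\varepsilon=0$, the second equation therefore has a solution at which $b_n=K_n\cos(\psi_n-2\gamma_n)$ is nonzero and has sign $\rho_{n-1}$. The implicit function theorem continues this solution to a mode for small $\varepsilon>0$.

As $\varepsilon\to0$, the polynomial (8) of this mode tends to

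$$
P_0(w)=\big(w\tilde y(w)+b_n\big)\prod_{i<n}(w+\sigma_i\kappa_i).
$$

For $0\le j\le n-1$ we have $|b_n/w_j|\le1/10$. By Lemma 3, $P_0(w_j)$ has sign $(-1)^{n-j}$. Our choice of $b_n$ gives $P_0(0)>0$. These $n$ sign changes persist for small $\varepsilon$, so $P$ has $n$ negative real roots.

There are $F_{n+1}$ choices of $S$, and they give distinct modes. One small $\varepsilon$ serves for all of them. Lemma 1(ii) completes the proof. ∎

## Supplementary Note 5: The Uniqueness Threshold

**Lemma 4.** *A stable mode with no inverted spoke has the largest frequency of all modes. In particular, there is at most one such mode.*

*Proof.* Let its frequency be $\Omega^*$, and suppose some mode has frequency $\Omega'>\Omega^*$. By (3),

$$
G_\emptyset(\Omega')\le0=G_\emptyset(\Omega^*).
$$

If all lines are lossless, $G_\emptyset$ is strictly increasing, which is a contradiction. Otherwise $G_\emptyset$ is strictly convex, since each $r_i$ is strictly concave. Its right derivative $g$ at $\Omega^*$ then lies in $[-\infty,0)$.

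We compare $g$ with $Y(z)$ as $z\downarrow0$.

- If $a_i>0$, the term of spoke $i$ in $Y$ tends to $b_iD_i/a_i$. This equals its contribution $(c_ip_i-s_ir_i)'$ to $g$.
- If $a_i=0$, then $\mu_i=-1$, because $\mu_i(\Omega^*)<\mu_i(\Omega')\le1$. The term in $Y$ is $-s_iK_i/z$. It tends to $-\infty$ if $s_i>0$. If $s_i=0$, it vanishes, while the contribution to $g$ is $D_i>0$.

Hence $\lim_{z\downarrow0}Y(z)\le g<0$. All $q_i$ are positive on $(0,\infty)$, so $\chi(z)<0$ for small $z>0$. Thus $\chi$ has a positive root, contradicting stability. ∎

**Proof of Theorem 2(a).** Suppose a stable mode has $\mu_i\le c_i$ for all $i$. No spoke is marked $+$, so by the alternation rule none is inverted. By Lemma 4, this mode has the largest frequency.

Each $\mu_i$ increases with $\Omega$, so every mode of the grid satisfies $\mu_i\le c_i$. Thus no stable mode has an inverted spoke, and Lemma 4 gives uniqueness.

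Now take a mode with no inverted spoke that satisfies (4). Then $c_i>0$ and $a_i=r_i>K_is_i$, so $b_i\ge c_ir_i-s_i|p_i|>0$. For $\operatorname{Re}z\ge0$, the quantity

$$
\frac{q_i(z)}{m_iz+D_i}=z+\frac{a_i}{m_iz+D_i}
$$

has positive real part. Hence $q_i(z)\ne0$ and $\operatorname{Re}Y(z)>0$. So $\chi$ has no root in the closed right half-plane. ∎

**Proof of Theorem 2(b).** Fix $\theta_0\in(0,2\gamma)$ with $\cos\theta_0<\cos2\gamma+\eta$. Choose distinct $\xi_1,\dots,\xi_k\in[1,2]$, and define real numbers $e_j$ by

$$
\frac{(w+1)^k}{\prod_{j=1}^k(w-\xi_j)}=1+\sum_{j=1}^k\frac{e_j}{w-\xi_j}.
$$

For small $\varepsilon>0$, put $D_0=\varepsilon$ and

$$
\theta_j=2\gamma-\arcsin(\varepsilon e_j),\qquad
K_j'=\frac{\sin(2\gamma+\theta_j)}{\sin(2\gamma-\theta_0)}.
$$

Since $\sin4\gamma>0$, each $K_j'$ is positive for small $\varepsilon$. For each $j$, attach three spokes:

| Spokes | Coupling | Loading at $\Omega=0$ | Damping |
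|---|---|---|---|
| two twins | $1$ | $\cos\theta_j$ | $\sin\theta_j/\xi_j$ |
| one exporter | $K_j'$ | $-\cos\theta_0$ | $K_j'\sin\theta_0/\xi_j$ |

Set $A_i=-K_i\mu_i$ for the spokes, and $m_i=D_i$ for all generators. As $\varepsilon\to0$, each $\theta_j$ tends to $2\gamma$. So the claimed bounds on loadings and spoke parameters hold for small $\varepsilon$.

Invert exactly one twin in each group, and no exporter. All $2^k$ choices give the same value of $G_S(0)$, and we choose $A_0$ to make it zero.

By (6), the inverted twin in group $j$ contributes $\varepsilon e_j/(w-\xi_j)$ to $y$. The other twin contributes $\sin(2\gamma+\theta_j)/(w+\xi_j)$, and the exporter contributes the negative of this. Therefore

$$
P(w)=\varepsilon(w+1)^k\prod_{j=1}^k(w+\xi_j)^2.
$$

By Lemma 1(i), all $2^k$ modes are exponentially stable. ∎

**A heavy hub.** Fix every parameter except $m_0$. The modes do not depend on $m_0$, and by (9) and (10) only finitely many are isolated. At each one, $\chi(z)/m_0\to z\prod_iq_i(z)$ as $m_0\to\infty$. If some spoke is inverted, this limit has a positive root, so the mode is unstable for large $m_0$. By Lemma 4, at most one stable mode remains.

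## Supplementary Note 6: Proof of Theorem 3

Subset Sum is NP-complete. It asks whether some subfamily of given positive integers $u_1,\dots,u_k$ sums to a given integer $U$.

Put $n=2k+1$ and $L=2n+1$, and define

$$
v_{2j-1}=Lu_j-1,\qquad v_{2j}=1\quad(1\le j\le k),\qquad v_n=1.
$$

The numbers $c=\cos2\gamma$ and $s=\sin2\gamma$ are rational. Use the grid (11) with

$$
D_i=\frac{\varepsilon v_i}{s\kappa_i},\qquad B=\varepsilon LU,
$$

where $\varepsilon$ is chosen so that $\sum_iD_i=1/4$. Set $m_i=D_i$ for all generators. Then $\ell_i=\varepsilon v_i$, and all parameters are rationals computable in polynomial time.

**A solution gives a stable mode.** Suppose $\sum_{j\in J}u_j=U$. The set $S=\bigcup_{j\in J}\{2j-1,2j\}$ is alternating, and $G_S(0)=0$ by (12). By Lemmas 3 and 1(i), this mode is exponentially stable.

**Any mode gives a solution.** Let $(\Omega,S)$ be any mode. By (11),

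$$
\frac{K_i-|A_i|}{D_i}=\frac{\ell_i}4.
$$

The conditions $\mu_n\le1$ and $\mu_2\ge-1$ therefore give $|\Omega|\le\varepsilon/4$. For every spoke,

$$
s\,|r_i(\Omega)-r_i(0)|\le s\,\frac{|p_i(\Omega)^2-p_i(0)^2|}{r_i(0)}\le\frac{2sK_i}{\kappa_i}|\Omega|\le5|\Omega|.
$$

The affine part of $G_S$ has slope at most $5/4$ in absolute value. Since $G_S(\Omega)=0$,

$$
|G_S(0)|\le\left(5n+\tfrac54\right)\frac\varepsilon4\le2n\varepsilon.
$$

By (12), it follows that $\left|\sum_{i\in S}v_i-LU\right|\le n$.

Let $J=\{j\le k:2j-1\in S\}$. The sum $\sum_{i\in S}v_i$ differs from $L\sum_{j\in J}u_j$ by at most $n$. Hence

$$
L\,\Big|\sum_{j\in J}u_j-U\Big|\le2n<L,
$$

and so $\sum_{j\in J}u_j=U$. ∎
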